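# From Three Tiers to Triangular Numbers: Tight Bounds on Pay Levels in Private Market Investing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many payment levels an investor needs to motivate due diligence. Keppo and Li (2025) prove that three tiers suffice when deal quality and the analyst's signal are binary. We keep their invest-or-pass decision, limited liability, deterministic payments and single accuracy parameter with convex cost, and let quality and signal take $K$ values. An optimal contract with $K(K+1)/2$ tiers always exists, and for every $K$ this number cannot be reduced. Even under the monotone likelihood ratio property, $K(K-1)/2+2$ tiers can be necessary. Approximate optimality requires fewer tiers. For any fixed, sufficiently small relative loss, the worst-case number is $\Theta(K\log K)$. Three tiers always secure two thirds of the optimal net return, and as $K$ grows, $o(K)$ tiers guarantee no larger constant fraction.

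## 1 Introduction

This paper asks how far the simplicity of optimal due diligence contracts extends. In the model of Keppo and Li (2025), an analyst privately chooses the accuracy of a binary signal about a deal. She is paid according to her report and the realized return. Their main theorem says that three payment levels, one of them zero, are enough to maximize the investor's profit.

An analyst may, however, be able to distinguish weak, fair and strong deals, or place them on a longer scale. We allow $K$ grades of quality and change nothing else. The investor still either invests or passes, and effort is still a single number. One might expect three tiers to remain sufficient, since the decision is binary. One might also expect $K+1$ tiers, with one bonus per grade. Both guesses fail at $K=3$.

The paper has three sets of results.

(i) We show that $K(K+1)/2$ tiers always suffice, and we construct environments with smooth, strictly convex costs that need all of them. The three tier theorem is thus the first term of the sequence $3,6,10,15,\dots$

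(ii) We show that the monotone likelihood ratio property (MLRP) lowers this worst-case count by at most $K-2$.

(iii) We bound the loss from using fewer tiers. The optimal net return is at most $3/2$ times that of the best three tier contract. For large $K$ this ratio is asymptotically tight, even if $o(K)$ tiers are allowed. To bring the worst-case ratio down to a fixed constant close to one, order $K\log K$ tiers are necessary and sufficient.

The extra tiers are needed because an analyst who works less may also change her report. Each bonus must reward the grade it is meant for without attracting other grades at lower accuracy.

### 1.1 Literature

**Contracts for information acquisition.** The closest work is Keppo and Li (2025), whose model is the case $K=2$. Our signal is of the truth-or-noise kind used by Lewis and Sappington (1994). When the agent either buys a given signal or does not, Papireddygari and Waggoner (2022) show that a menu of bets on single outcomes is optimal under limited liability. With $K$ signals, such a menu needs at most $K+1$ tiers. We use their menus in Lemma 2, and our lower bounds show that continuous effort can make them suboptimal. Li et al. (2022) optimize bounded scoring rules for binary effort. Wu (2024) characterizes when a single cutoff prize is optimal for location-scale signals. Whitmeyer and Zhang (2023) study flexible learning.

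**Simple and sparse contracts.** Dütting et al. (2019) show that with $n$ hidden actions, $n-1$ positive payments suffice. Here an action combines one of a continuum of accuracies with one of $K^K$ reporting rules, so that bound does not apply. Our approximate upper bound uses two existing ideas: sparsification by sampling (Althöfer, 1994; Lipton et al., 2003), and repairing approximate incentives with a small share of output (Dütting et al., 2021). We know of no earlier tight bound on the number of tiers for $K>2$.

## 2 Model

A principal chooses between a safe investment with return $1$ and a risky one with return $v$ in a finite set $\mathcal V\subset\mathbb R_+$. The deal has a state $\theta\in[K]=\{1,\dots,K\}$, where $K\ge2$. Write
$$\psi_v(\theta)=\Pr[\theta,v],\qquad \pi_v=\Pr[v]>0,\qquad \varphi_v=\psi_v/\pi_v .$$
Thus $\varphi_v$ is the posterior over states given the return.

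The agent privately chooses effort $x\in[0,1]$ and observes a grade $s\in[K]$. With probability $x$ the grade equals the state. Otherwise it is an independent uniform draw. For $K=2$ this is the signal of Keppo and Li, with accuracy $\gamma=(1+x)/2$. Both parties are risk neutral.

**Assumption 1 (Convexity).** The cost of effort $c$ is continuous, nondecreasing and convex, with $c(0)=0$.

For $w\in\mathbb R^K$, let $\bar w$ be the average of its coordinates, and put
$$\ell_s(x;w)=xw_s+(1-x)\bar w .$$
The probability of grade $s$ and return $v$ is $\ell_s(x;\psi_v)$. With $p=\sum_v\psi_v$ and $q=\sum_v v\psi_v$, a principal who learns the grade earns
$$V(x)=\sum_s\max\{\ell_s(x;p),\ell_s(x;q)\}.$$
Let $V_0=V(0)=\max\{1,\mathbb E v\}$.

### 2.1 Contracts

As in Keppo and Li, the return is observed whether or not the principal invests. A contract $r$ is a finite menu of deterministic schedules $r_j:\mathcal V\to\mathbb R_+$. The agent selects one after seeing her grade. Define
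$$m_j=\sum_v r_j(v)\psi_v\in\mathbb R^K,\qquad R_j=\sum_v r_j(v)\pi_v=K\bar m_j .$$
A reporting rule $\tau$ assigns a schedule to each grade. The expected payment under $\tau$, and under the best rule, are
$$T_\tau(x;r)=\sum_s\ell_s(x;m_{\tau(s)}),\qquad T(x;r)=\sum_s\max_j\ell_s(x;m_j).$$

A pair $(r,x)$ is *feasible* if $x$ maximizes $T(\cdot;r)-c$. Its net return is $V(x)-T(x;r)$, and OPT is the largest net return of a feasible pair.

Every feasible pair has a *direct form*. For each grade, keep one schedule that is best for it at $x$, allowing repeats, and discard the rest. This preserves $T(x;r)$ and weakly lowers $T$ elsewhere. The agent is then willing to choose $x$ and report her grade truthfully. Throughout, ties in effort and in reporting are broken in the principal's favor.

## 3 Optimal Contracts

**Definition 1 (Tiers).** A contract is a *$t$ tier contract* if it pays at most $t-1$ distinct positive amounts. Let $\mathrm{OPT}_t$ be the largest net return from such a contract.

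To see where a triangular number comes from, rank the schedules by their value $R_j$ to an uninformed agent. When the agent works less, her beliefs move toward the prior, so she switches only to schedules that rank higher. When she works more, the principal gains, so that deviation never binds at an optimum. Only one direction of misreporting matters for each pair of grades. This gives $\binom K2$ quantities to control, in addition to the $K-1$ differences between the $R_j$.

**Theorem 1 (Sufficiency).** *Under Assumption 1, every environment with $K$ grades has an optimal $K(K+1)/2$ tier contract.*

**Theorem 2 (Necessity).** *For every $K\ge2$, there is an environment with $K$ grades in which $\mathrm{OPT}_t<\mathrm{OPT}$ for all $t<K(K+1)/2$. Its return distributions have full support, and its cost is smooth, strictly increasing and strictly convex.*

The proofs are in Appendix A. The construction for Theorem 2 combines two ingredients.

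1. **A cost that makes every relevant deviation bind.** We start from a contract under which the agent reports $\min\{s,i\}$, where the ceiling $i$ rises with effort. We choose the cost so that she is indifferent among all effort levels.
2. **Returns that make this contract uniquely optimal.** A dual solution assigns a hyperplane to each report. We place a band of returns on each hyperplane, and the binding deviations determine the payment at every return.

A perturbation then makes the cost smooth and strictly convex.

### 3.1 Environments with MLRP

**Assumption 2 (MLRP).** For $\theta<\theta'$, the ratio $\psi_v(\theta')/\psi_v(\theta)$ is nondecreasing in $v$.

**Theorem 3 (Necessity under MLRP).** *For every $K\ge2$, there is an environment with $K$ grades satisfying Assumption 2 in which $\mathrm{OPT}_t<\mathrm{OPT}$ for all $t<K(K-1)/2+2$. It has full support and a smooth, strictly increasing, strictly convex cost.*

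Under MLRP, the best evidence for an extreme grade is an extreme return. The best evidence for an intermediate grade depends on which other grade it must be distinguished from. Intermediate reports can therefore still need many bonuses.

### 3.2 Contracts with Fewer Tiers

Theorems 2 and 3 concern exact optimality, and the losses in those examples are small. To measure how large the loss can be, let $\Gamma_K(t)$ be the supremum of $\mathrm{OPT}/\mathrm{OPT}_t$ over environments with $K$ grades that satisfy Assumption 1.

**Theorem 4 (Few tiers).** *For all $K\ge2$ and $t\ge3$,*
$$\frac32-\sqrt{\frac tK}\;\le\;\Gamma_K(t)\;\le\;\frac32 .$$
*The lower bound holds with linear costs.*

**Theorem 5 (Near optimality).**

(i) *Under Assumption 1, if $0<\epsilon\le1$ and $t\ge1+K\lceil8\epsilon^{-6}\ln(5K^2)\rceil$, then $\mathrm{OPT}_t\ge(1-5\epsilon)\mathrm{OPT}$.*

(ii) *For all sufficiently large $K$ and all $t\le (K\log_2K)/1000$, we have $\Gamma_K(t)\ge1.004$.*

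We have not optimized the constants. The point of part (ii) is that no constant number of bonuses per grade makes the loss vanish. The examples behind Theorems 4 and 5 are not required to satisfy MLRP.

Finally, the third tier cannot be dropped even in the binary model. Threshold contracts have two tiers, and Keppo and Li prove them optimal under symmetry and MLRP. Without symmetry they can lose almost half of the net return.

**Proposition 1.** *$\Gamma_2(2)=2$, and this ratio is approached by environments satisfying MLRP.*

These results are proved in Appendix B.

## 4 Numerical Example

We give an environment with three grades that needs six tiers. The cost is
$$c(x)=\kappa\max\{0,\;10x-2,\;13x-4\},\qquad \kappa=3/1550 .$$
The table lists the joint probabilities, multiplied by $248$, and the optimal payments.

| Return $v$ | $0$ | $1/2$ | $1$ | $4$ | $6$ |
|---|---|---|---|---|---|
| State 1 | 56 | 42 | 10 | 1 | 3 |
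| State 2 | 36 | 21 | 26 | 11 | 5 |
| State 3 | 4 | 9 | 10 | 7 | 7 |
| Pay after report 1 | 0.06 | 0.08 | 0 | 0 | 0 |
| Pay after report 2 | 0 | 0 | 0.12 | 0.24 | 0 |
| Pay after report 3 | 0 | 0 | 0 | 0 | 0.48 |

**Results.** Here $V(x)=1+\frac{59}{248}x$. The contract induces $x=1$, costs $33\kappa\approx0.064$, and yields a net return of about $1.174$. It is the only optimal direct contract. Appendix A.3 gives the certificate.

**Interpretation.** An agent with $x<1/5$ reports grade 1 whatever she sees. Moving the reward for report 1 toward $v=0$ makes that report more tempting after grade 2. Moving it toward $v=1/2$ makes it more tempting after grade 3. The principal needs both bonuses to balance the two temptations.

## 5 Conclusion

With $K$ grades and one accuracy parameter, the worst-case number of tiers in an optimal contract is exactly $K(K+1)/2$. A small fixed loss reduces it to $\Theta(K\log K)$, and three tiers always retain two thirds of the net return. The exact count under MLRP remains open between $K(K-1)/2+2$ and $K(K+1)/2$. We have not treated symmetric environments with more than two grades.

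**Managerial implications.** The complexity of optimal pay depends on how finely the analyst can grade a deal, even when the committee only decides whether to invest. A firm that wants a short schedule can use two well-chosen bonuses. On a fine grading scale, a few more bonuses barely improve the worst-case guarantee.

## Appendix A: Proofs for Optimal Contracts

Each $T_\tau$ is affine in $x$ with a nonnegative intercept, and always choosing schedule $j$ pays $R_j$. Hence $T$ is convex, $T(x)\ge\max_jR_j=T(0)$, $T$ is nondecreasing, and $T(x)/x$ is nonincreasing. The same holds for $V$, which is $T$ for the menu $\{1,v\}$. If $\mathbb Ev=1$, then $\bar p=\bar q$, so
$$V(x)=1+\nu x,\qquad \nu=\sum_s(q_s-p_s)^+. \tag{1}$$

Feasible direct pairs with net return at least $V_0$ form a nonempty compact set, because $R_j\le T(x)\le V(1)$. Being a $t$ tier contract is a closed condition, and passing to direct form preserves it. So OPT and $\mathrm{OPT}_t$ are attained, and both are at least $V_0$.

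**Lemma 1.** *Suppose $V(x)-T(x;r)>V_0$.*

(a) *Then $V(y)-T(y;r)>V(x)-T(x;r)$ for all $y>x$.*

(b) *If also $(r,x)$ is feasible and $c$ is affine on $[x',1]$ for some $x'<x$, then $(r,1)$ is feasible.*

*Proof.* The hypothesis forces $x>0$. The ratio $(V(y)-V_0)/y$ is nondecreasing and $T(y)/y$ is nonincreasing. So $(V(y)-V_0-T(y))/y$ is nondecreasing and positive at $x$, which gives (a). For (b), if $x<1$, the convex function $T-c$ on $[x',1]$ has an interior maximum and is therefore constant. ∎

### A.1 Proof of Theorem 1

If $\mathrm{OPT}=V_0$, use the zero contract. Otherwise take an optimal pair whose menu has the fewest schedules, say $M$. Let $x^*$ be its effort, $T^*$ its payment, and $\tau^*$ a best reporting rule at $x^*$. Let $\mathcal P$ be the set of $M$-schedule contracts $r\ge0$ with
$$T_{\tau^*}(x^*;r)=T^*,\qquad T_\tau(x;r)-c(x)\le T^*-c(x^*)\quad\text{for all }\tau,x .$$
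This set is nonempty, compact and convex, and each member is optimal together with $x^*$. Take an extreme point $r$, and label its schedules so that $R_1\ge\dots\ge R_M$.

Each schedule $i$ is the unique best choice at $x^*$ for some grade $s_i$. Otherwise it could be deleted, contradicting the choice of $M$. The $s_i$ are distinct, so $M\le K$. Put $J_{s_i}=\{1,\dots,i\}$, and $J_s=[M]$ for all other grades. Then $\tau^*(s)\in J_s$ for every $s$.

Let $z$ be a perturbation supported on the positive entries of $r$, and write $\delta_j=\sum_vz_j(v)\psi_v$. Impose the equations
$$\bar\delta_j=\bar\delta_1\ \text{ for all }j,\qquad \delta_{js}=\delta_{1s}\ \text{ whenever }j\in J_s. \tag{2}$$
Schedule $j\ge2$ belongs to $J_s$ for $K-j+1$ grades. So the number of nontrivial equations is at most
$$\sum_{j=2}^{M}(K-j+2)\le \frac{K(K+1)}2-1 .$$
Suppose $r$ has more than $K(K+1)/2-1$ positive entries. Then (2) has a solution $z\ne0$. Consider $r+\eta z$ for small $|\eta|$, which is still nonnegative.

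If $x^*=1$, set $x^+=1$. Otherwise choose $x^+\in(x^*,1)$ so close to $x^*$ that each schedule $i$ is still uniquely best for $s_i$ at $x^+$ under $r$.

Fix $j>i$. Under the perturbed contract, grade $s_i$ weakly prefers $i$ to $j$ at $x=0$, by (2), and strictly prefers it at $x^+$, by continuity. Payoffs are affine in $x$, so the weak preference holds on $[0,x^+]$. On this interval, each grade $s$ may therefore be restricted to $J_s$. By (2), all schedules in $J_s$ change in value to grade $s$ by the same amount $\eta\,\ell_s(x;\delta_1)$. Summing over $s$,
$$T(x;r+\eta z)=T(x;r)+\eta K\bar\delta_1\qquad\text{on }[0,x^+].$$
The same identity holds for $T_{\tau^*}$.

If $x^*<1$, Lemma 1(a) and optimality imply that no effort in $[x^+,1]$ is a best response to $r$. By compactness, these efforts remain strictly worse than $x^*$ after a small perturbation.

Hence $(r+\eta z,x^*)$ is feasible for both signs of $\eta$. Optimality forces $\bar\delta_1=0$. But then $r\pm\eta z\in\mathcal P$, contradicting extremality. So $r$ has at most $K(K+1)/2-1$ positive entries. ∎

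### A.2 Proofs of Theorems 2 and 3

We fix small positive constants $b,\eta,\epsilon,\kappa$, in that order.

**Step 1: The target payments.** For $i=1,\dots,K-1$, choose $u^i\in\mathbb R^K$ with mean zero such that
$$u^i_1>\dots>u^i_i>0,\qquad u^i_s=-1\ \text{ for } s>i.$$
Let $a_j=\mathbf 1+b\sum_{i=j}^{K-1}u^i$ for $j\in[K]$. For small $b$, these vectors are positive, have mean one, and satisfy:

- (A1) $a_{jj}>a_{ij}$ for $i\ne j$;
- (A2) $a_{jj}>a_{j+1,j+1}$;
- (A3) $a_{j+1,s}/a_{js}$ is strictly increasing in $s$.

For (A1), the difference $a_{ij}-a_{i+1,j}=bu^i_j$ is negative when $i<j$ and positive when $i\ge j$. For (A2), each $a_j$ has nonincreasing coordinates, so $a_{jj}>a_{j+1,j}\ge a_{j+1,j+1}$.

For (A3), write $a_{js}/a_{j+1,s}=1+bu^j_s/a_{j+1,s}$. On $s\le j+1$ this strictly decreases for small $b$, because $u^j$ does. If $j+1<K$, it also strictly decreases on $s\ge j+1$. There $u^j_s=-1$, and $a_{j+1}$ is strictly decreasing because $u^{K-1}$ is.

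With $e_s$ denoting the unit vectors, put
$$m^\circ_j=a_j-K\eta b\binom j2e_1 .$$
Then $\bar m^\circ_j-\bar m^\circ_{j+1}=j\eta b$. The difference $\ell_s(x;m^\circ_{j+1})-\ell_s(x;m^\circ_j)$ is negative for $s\le j$. For $s>j$ it equals $b\,(x-(1-x)j\eta)$.

Define $x_j=j\eta/(1+j\eta)$ for $0\le j<K$, and $x_K=1$. By these signs, the rule $\tau_i(s)=\min\{s,i\}$ is optimal on $[x_{i-1},x_i]$. Set
$$T^\circ(x)=\sum_s\max_j\ell_s(x;m_j^\circ),\qquad c(x)=\kappa\,\big(T^\circ(x)-T^\circ(0)\big).$$
This cost satisfies Assumption 1, is affine on each $[x_{i-1},x_i]$, and has $c(1)>0$.

**Step 2: The dual solution.** Let
$$z_i=\frac{(i-\frac12)\eta}{1+(i-\frac12)\eta}\in(x_{i-1},x_i).$$
For $\lambda\in\mathbb R^K$, define the linear functionals
$$L_j(w)=\sum_{i>j}\lambda_i\,\ell_j(z_i;w)+\lambda_j\sum_{s\ge j}\ell_s(z_j;w)-w_j .$$
Every contract with $K$ schedules then satisfies
$$\sum_jL_j(m_j)=\sum_i\lambda_iT_{\tau_i}(z_i;r)-\sum_jm_{jj}. \tag{3}$$

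Choose $\lambda$ so that $L_j(m^\circ_j)=0$ for all $j$. This system is triangular with positive diagonal, so its solution is continuous in $\eta$. At $\eta=0$ it reads
$$\sum_{i>j}\lambda_i+(K-j+1)\lambda_j=a_{jj}.$$
There $\lambda_K=1$. By downward induction and (A2), $\sum_{i>j}\lambda_i\le a_{j+1,j+1}<a_{jj}$, so every $\lambda_j$ is positive. Also, at $\eta=0$, (A1) gives $L_j(a_i)=a_{jj}-a_{ij}>0$ for $i\neq j$.

Hence for small $\eta>0$, the $m^\circ_j$ are positive and satisfy (A3), and
$$\lambda_j>0,\qquad \Lambda:=\sum_j\lambda_j>1,\qquad L_j(m_i^\circ)>0\ \text{ for } i\ne j. \tag{4}$$
Moreover, $L_j(e_s)>0$ for $s\ne j$. Finally, $L_j(w)$ is a linear combination of $\bar w,w_j,\dots,w_K$, in which $w_j$ has coefficient $\sum_{i\ge j}\lambda_iz_i-1$. This coefficient is nonzero for small $\eta$.

**Step 3: The returns.** Let
$$W_j=\ker L_j,\qquad P_jw=(\bar w,w_{j+1},\dots,w_K),\qquad k_j=\dim P_j(W_j).$$
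The map $P_1$ is injective, so $k_1=K-1$. For $j\ge2$, every value of $P_jw$ occurs on $W_j$: choose $w_j$ to make $L_j(w)=0$, and then $w_1$ to match the mean. So $k_j=K-j+1$, and
$$N:=\sum_jk_j=\frac{K(K+1)}2-1 .$$

For each $j$, choose $y_{j,1},\dots,y_{j,k_j-1}\in W_j$ whose images under $P_j$, together with $P_jm_j^\circ$, are linearly independent. Let *band $j$* consist of the $k_j$ vectors that have average $m^\circ_j$ and consecutive differences $\epsilon y_{j,1},\dots,\epsilon y_{j,k_j-1}$. They span the same space as $m_j^\circ$ and the $y_{j,l}$. For small $\epsilon$ they are positive, and:

- (B1) $L_j$ vanishes on band $j$ and, by (4), is positive on all other bands;
- (B2) the images of band $j$ under $P_j$ are linearly independent.

List the bands in order as $g_1,\dots,g_N$, and let $j(n)$ be the band of $g_n$. Create returns $v_1<\dots<v_N$ with
$$\psi_{v_n}=\frac{g_n}{Z\,n\,k_{j(n)}},$$
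where $Z$ makes the total mass one. Take $v_n$ proportional to $n$, scaled so that $\mathbb Ev=1$.

At $\epsilon=0$, the ratio $\psi_{v_n}(K)/\psi_{v_n}(1)$ is nondecreasing and nonconstant in $n$, by (A3). So $\mathbb E[v\mid\theta=K]>\mathbb E[v\mid\theta=1]$, and this persists for small $\epsilon$. Thus $\nu>0$ in (1). Choose $\kappa$ with
$$\kappa T^\circ(1)<\nu(1-x_{K-1}). \tag{5}$$

Let $r^\circ_j(v_n)=\kappa Zn$ if $j(n)=j$, and zero otherwise. This contract has payment vectors $\kappa m_j^\circ$, and it pays $N$ distinct positive amounts.

**Step 4: Uniqueness.** We show that $(r^\circ,1)$ is the only optimal direct pair. Under $r^\circ$, every effort gives the agent $U^\circ=\kappa T^\circ(0)$, so the pair is feasible. By (5), its net return exceeds $V(x_{K-1})$.

Let $(r,x)$ be an optimal direct pair. Then $x>x_{K-1}$, and Lemma 1 gives $x=1$. By optimality, the agent's utility $U=\sum_jm_{jj}-c(1)$ is at most $U^\circ$. Feasibility gives
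$$D_i:=T_{\tau_i}(z_i;r)-T_{\tau_i}(z_i;r^\circ)\le U-U^\circ .$$
Subtract (3) for $r^\circ$ from (3) for $r$. Using (B1) and (4),
$$0\le\sum_jL_j(m_j)=\sum_i\lambda_iD_i-(U-U^\circ)\le(\Lambda-1)(U-U^\circ)\le0 .$$
So $U=U^\circ$, every $D_i$ is zero, and each $r_j$ is supported on band $j$.

Now $T_{\tau_i}(\cdot;r)\le T(\cdot;r)\le U+c=\kappa T^\circ$. The outer two functions are affine on $[x_{i-1},x_i]$ and agree at the interior point $z_i$. Hence all three agree on that interval. This has two consequences.

First, the affine functions $T_{\tau_i}(\cdot;r)$ and $T_{\tau_i}(\cdot;r^\circ)$ coincide. The intercept of the former is $\sum_{j<i}\bar m_j+(K-i+1)\bar m_i$. Induction on $i$ gives $\bar m_i=\kappa\bar m_i^\circ$.

Second, for $1\le j<K$, both $\tau_j$ and $\tau_{j+1}$ are optimal under $r$ at $x_j>0$. Each grade $s>j$ is therefore indifferent between schedules $j$ and $j+1$ at $x_j$, as it is under $r^\circ$.

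Writing $\delta_j=m_j-\kappa m_j^\circ$, we conclude that
$$\bar\delta_j=0,\qquad \delta_{js}=\delta_{j+1,s}\ \text{ for }s>j .$$
In particular $P_K\delta_K=0$. Whenever $P_j\delta_j=0$, (B2) gives $r_j=r_j^\circ$. Then $\delta_j=0$, and so $P_{j-1}\delta_{j-1}=0$ if $j>1$. Downward induction yields $r=r^\circ$.

**Step 5: Smooth costs.** Extend $c$ affinely beyond $[0,1]$. Convolve it with a smooth symmetric probability kernel supported on $[-1/n,1/n]$, and add $(x+x^2)/n$. For large $n$, the resulting cost $c_n$ is smooth, strictly increasing and strictly convex, with $c_n(0)=0$.

The difference $d_n=c_n-c$ tends to zero uniformly. It equals $(x+x^2)/n$ on a fixed neighborhood of $1$. So there are $\rho_n\to0$ with $d_n(1)-d_n(x)\le\rho_n(1-x)$ for all $x$.

Under cost $c_n$, the contract $(1+\rho_n/c(1))\,r^\circ$ gives the agent a constant plus $\rho_nc(x)/c(1)-d_n(x)$. Since $c(x)\le x\,c(1)$, this is maximized at $x=1$. So the optimal value for $c_n$ is at least $\mathrm{OPT}-o(1)$.

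Optimal direct pairs for the costs $c_n$ are bounded. Any limit point is a feasible direct pair for $c$ with net return at least OPT, so it equals $(r^\circ,1)$. For large $n$, every optimal direct contract is therefore close enough to $r^\circ$ to pay at least $N$ distinct positive amounts. This proves Theorem 2.

**Step 6: MLRP.** Replace band 1 by the single vector $m_1^\circ$, and set $k_1=1$. Band $K$ is already a single vector. For $1<j<K$, let $O_j$ be the set of $y\in W_j$ for which $y_s/m^\circ_{js}$ is strictly increasing in $s$.

The set $O_j$ is open in $W_j$. To see that it is nonempty, take $y_s=(s-j)m^\circ_{js}$ for $s\ge j$ and $y_s=\rho(s-j)m^\circ_{js}$ for $s<j$. Since $L_j(e_s)>0$ for $s\ne j$, some $\rho>0$ gives $L_j(y)=0$. Hence $O_j$ spans $W_j$, and the directions in Step 3 can be chosen from $O_j$.

For small $\epsilon$, the ratio $g_{n+1,s}/g_{ns}$ is then strictly increasing in $s$. Across bands, this follows from (A3). Within band $j$, the ratio is $1+\epsilon y_s/g_{ns}$ for some $y\in O_j$, and $g_n\to m_j^\circ$ as $\epsilon\to0$. So Assumption 2 holds.

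Properties (B1) and (B2) still hold, so Steps 4 and 5 apply with $N=1+K(K-1)/2$. This proves Theorem 3. ∎

### A.3 Certificate for the Numerical Example

The payment vectors are $\kappa m_j^\circ$, where
$$m_1^\circ=(14,8,2),\qquad m_2^\circ=(3,12,6),\qquad m_3^\circ=(3,5,7).$$
The rules $\tau_1,\tau_2,\tau_3$ are optimal in turn, with breakpoints $x_1=1/5$ and $x_2=2/3$. They give $T^\circ(x)=\max\{24,\,22+10x,\,20+13x\}$.

Take $z=(\frac1{10},\frac58,\frac{20}{27})$ and $\lambda=(\frac{37}{3600},\frac2{75},\frac{27}{25})$. The functionals have coefficient vectors
$$L_1=\tfrac{11}{720}(-5,7,7),\qquad L_2=\tfrac1{60}(6,-5,7),\qquad L_3=\tfrac1{75}(7,7,-8).$$
With the bands of returns $\{0,\frac12\}$, $\{1,4\}$ and $\{6\}$, conditions (4), (5), (B1) and (B2) hold by substitution. Step 4 then gives uniqueness.

## Appendix B: Proofs for Contracts with Fewer Tiers

For $E\subseteq\mathcal V$, define $H(E)=\sum_s\max_{v\in E}\varphi_v(s)$, with $H(\emptyset)=0$.

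Following Papireddygari and Waggoner (2022), consider the menu that offers, for each $v\in E$, a bet paying $R/\pi_v$ at return $v$ and zero elsewhere. Its expected payment is $R+xR(H(E)-1)$. If $H(E)>1$, such a menu can therefore have any slope $d\ge0$, with
$$T(x)=dx+\frac{d}{H(E)-1}. \tag{6}$$
In direct form it has at most $\min\{|E|,K\}+1$ tiers.

**Lemma 2.** *Let $(r,x)$ be feasible with $x>0$, and let $H(E)>1$. A menu of bets on $E$ induces $x$ at an additional payment of at most $T(x;r)/\big(x(H(E)-1)\big)$.*

*Proof.* Let $d$ be the slope of $T_\tau$ for a rule $\tau$ that is optimal at $x$. Then $x$ maximizes $dy-c(y)$ over $y$, and $0\le c(x)\le dx\le T(x;r)$. Apply (6). ∎

**Lemma 3.** *Let $h=\max_{v,v'}H(\{v,v'\})-1\in[0,1]$. Then $V(x)-V_0\le xhV_0$. In particular, $V\le 2V_0$.*

*Proof.* If $\mathbb Ev=0$, then $V$ is constant. Otherwise both $p$ and $q/\mathbb Ev$ lie in the convex hull of the $\varphi_v$. By convexity of the maximum,
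$$V(1)\le V_0\sum_s\max\{p_s,\,q_s/\mathbb Ev\}\le V_0(1+h).$$
Convexity of $V$ gives the claim. ∎

Call the returns *$\epsilon$-separated* if, for any two of them, the smaller probability is at most $\epsilon$ times the larger. Any list of posteriors can be realized in this way by taking the $i$th probability proportional to $\epsilon^i$. Call $r_j(v)\pi_v$ the *weight* of schedule $j$ on $v$.

**Lemma 4.** *Suppose the returns are $\epsilon$-separated. Let $r$ be a $t$ tier contract, and let $R=\max_jR_j$. There is a set $E$ of at most $t-1$ returns outside which every weight is at most $\epsilon R$. Consequently, $T(1;r)\le R\,(H(E)+\epsilon|\mathcal V|)$.*

*Proof.* For each positive amount, put in $E$ the most likely return at which some schedule pays it. The weight of that payment is at most $R$. The same amount paid at any other return has weight at most $\epsilon R$. It follows that
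$$m_{js}\le R\max_{v\in E}\varphi_v(s)+\epsilon R\sum_v\varphi_v(s).$$
Maximize over $j$ and sum over $s$. ∎

### B.1 Worst Case Gap with Few Tiers

*Proof of Theorem 4.* For the upper bound, assume $\mathrm{OPT}>V_0$. Let $(r,x)$ be optimal, and write $T=T(x;r)$ and $D=V(x)-V_0$. By Lemma 3, $T<D\le xhV_0\le V_0$. There are two cases.

- If $T\ge D/2$, the zero contract loses at most $D-T\le V_0/2$.
- If $T<D/2$, apply Lemma 2 to a pair of returns attaining $h$. This three tier contract loses at most $T/(xh)\le TV_0/D\le V_0/2$.

In both cases, $\mathrm{OPT}\le\mathrm{OPT}_3+V_0/2\le\frac32\mathrm{OPT}_3$.

For the lower bound, let $\omega=\sqrt{t/K}$ and $\beta=1/\sqrt{tK}\le1/2$. Let $u$ be uniform on $\{2,\dots,K\}$. Use $K$ returns with $\pi_i\propto\epsilon^i$, where
$$\varphi_1=e_1,\quad v_1=0,\qquad \varphi_i=\beta e_i+(1-\beta)u,\quad v_i=\frac1{(K-1)\pi_i}\quad(i\ge2).$$
For small $\epsilon$, (1) gives $V(x)=1+\pi_1x$. Let $c(x)=\kappa x$ with $\kappa=(1+\omega)/(2+\omega)$.

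We have $H(\mathcal V)-1=1+(K-2)\beta\ge K\beta=1/\omega$. By (6), effort $1$ can be induced at a payment of at most
$$\kappa(1+\omega)=\omega+\frac1{2+\omega}<\omega+\frac12 .$$
Since $\pi_1\to1$ as $\epsilon\to0$, we get $\mathrm{OPT}\ge\frac32-\omega$ for small $\epsilon$.

Any set $E$ of at most $t-1$ returns has $H(E)\le2+(t-2)\beta$. If $K\epsilon\le2\beta$, Lemma 4 gives $T(1)\le R(2+\omega)$ for every $t$ tier contract. Suppose such a contract induces $x>0$. Then
$$\kappa x\le T(x)-R\le x\,(T(1)-R)\le xR(1+\omega).$$
So $R\ge1/(2+\omega)=1-\kappa$, and $T(x)\ge R+\kappa x\ge x$. Hence $\mathrm{OPT}_t=1$. ∎

*Proof of Proposition 1.* Lemma 3 gives $\Gamma_2(2)\le2$. For small $\kappa>0$, take
$$\varphi_1=(1-\kappa,\kappa),\quad \varphi_2=(\kappa,1-\kappa),\quad \pi_2=\epsilon\pi_1,\quad v_1=0,\quad v_2=1/\pi_2,$$
with $\epsilon=\kappa/2$ and $c(x)=\kappa x$. MLRP holds, and $V(x)=1+\pi_1(1-2\kappa)x$. By (6), effort $1$ costs the principal $O(\kappa)$, so $\mathrm{OPT}\to2$ as $\kappa\to0$.

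By Lemma 4, a two tier contract has $T(1)-R\le2\epsilon R$. To induce positive effort it needs $\kappa\le T(1)-R$, and hence $R\ge1$. So $\mathrm{OPT}_2=1$. ∎

### B.2 Near Optimality with $O(K\log K)$ Tiers

We use the inequality of Hoeffding (1963): the average of $N$ independent variables in $[0,h]$ differs from its mean by more than $\zeta h$ with probability at most $2e^{-2N\zeta^2}$.

*Proof of Theorem 5(i).* Assume $\mathrm{OPT}>V_0$, and let $(r,x^*)$ be an optimal direct pair. Lemma 3 gives $T(x^*;r)\le V_0$. Write $H=H(\mathcal V)$.

If $x^*(H-1)\ge1/\epsilon$, Lemma 2 gives a $K+1$ tier contract that loses at most $\epsilon V_0$. So assume $x^*H\le2/\epsilon$.

Let $\tilde r$ consist of the $2K$ schedules $r_j+\epsilon$ and $r_j+\epsilon v$. Then $T(\cdot;\tilde r)=T(\cdot;r)+\epsilon V$, and each total weight $\tilde R_j$ is at most $2V_0$.

For each nonzero schedule, draw $N=\lceil8\epsilon^{-6}\ln(5K^2)\rceil$ returns independently, with probabilities proportional to its weights. Form $r'_j$ by placing weight $\tilde R_j/N$ on each draw. This preserves the total weight exactly, and the payment vector in expectation.

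Apply Hoeffding's inequality with $\zeta=\epsilon^3/4$ to the $2K^2$ pairs $(j,s)$. With positive probability,
$$|m'_{js}-\tilde m_{js}|\le2V_0\zeta\max_v\varphi_v(s)\qquad\text{for all }j,s .$$
Fix such a draw. For $x\le x^*$,
$$|T(x;r')-T(x;r)-\epsilon V(x)|\le2V_0\zeta xH\le\epsilon^2V_0. \tag{7}$$
In particular, $T(x^*;r')\le T(x^*;r)+3\epsilon V_0$.

Let $y$ be a best response to $r'$.

- Suppose $y\le x^*$. The agent weakly prefers $y$ to $x^*$ under $r'$, and $x^*$ to $y$ under $r$. Adding these inequalities and using (7) gives $V(y)\ge V(x^*)-2\epsilon V_0$. Since $T(y;r')\le T(x^*;r')$, the net return is at least $\mathrm{OPT}-5\epsilon V_0$.
- Suppose $y>x^*$. The quantity $V(x^*)-T(x^*;r')$ is at least $\mathrm{OPT}-3\epsilon V_0$. If it is at most $V_0$, the zero contract does as well. Otherwise $(r',y)$ does as well, by Lemma 1(a).

In direct form, $r'$ has at most $KN$ positive payments. Since $V_0\le\mathrm{OPT}$, the claim follows. ∎

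### B.3 Necessity of the Logarithm

In the following environment, many different returns are evidence for a given grade. Each of them also favors a random set of other grades. Averaging over many returns cancels this side effect, but a few returns per grade cannot.

*Proof of Theorem 5(ii).* All $o(1)$ terms are as $K\to\infty$, uniformly over indices and over the contracts considered.

**The environment.** Split $[K]$ into sets $A$ and $B$ whose sizes differ by at most one. Define the following vectors.

- $g_0=\mathbf 1$.
- $g_*$ equals $0$ on $A$ and $2$ on $B$.
- For each $a\in A$, *family $a$* consists of $g_{a,1},\dots,g_{a,K}$. Each equals $5$ at $a$ and $1$ on the rest of $A$. All coordinates in $B$ are drawn independently and uniformly from $\{0,2\}$.

Let $k=\lfloor\frac12\log_2K\rfloor$ and $n=\lceil K^{0.9}\rceil$. With probability tending to one, two properties hold.

- (C1) Every $g_{a,i}$ has mean $1+o(1)$, and $\frac1K\sum_ig_{a,i}(b)=1+o(1)$ for all $a\in A$ and $b\in B$.
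- (C2) Take any $A'\subseteq A$ of size $n$, and select at most $k$ members from each family $a\in A'$. For all but at most $n$ states $b\in B$, some $a\in A'$ has all its selected members equal to $2$ at $b$.

Property (C1) follows from Hoeffding's inequality and a union bound over $O(K^2)$ events. For (C2), fix $A'$, a selection, and $n$ states of $B$. All $n$ states fail with probability at most $(1-2^{-k})^{n^2}\le e^{-K^{1.3}}$. The number of choices is at most $4^K(K+1)^{kn}=e^{O(K)}$. Fix vectors with both properties.

Create one return for each vector, with posterior proportional to that vector. Then $K\varphi_v=g_v+o(1)$. Make the returns $K^{-4}$-separated, with $g_0$ the most likely. Give $g_*$ the value $1/\pi_*$, and give the others distinct values in $[0,K^{-4}]$. Then $Kp=\mathbf 1+o(1)$ and $Kq=g_*+o(1)$, so
$$V(x)=1+x/2+o(1).$$
The cost is $c(x)=\frac16(x-\frac12)^+$.

**A contract with many tiers.** For each $a\in A$, offer a schedule that spreads weight $R$ evenly over family $a$. Also offer a bet of weight $0.7R$ on $g_*$.

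By (C1), throughout $x\in[\frac12,1]$ each grade $a\in A$ chooses its own schedule. Each grade in $B$ chooses the bet, because $0.7(1+x)\ge1.05$. So $T$ is affine on this interval, with intercept $(0.85+o(1))R$ and slope $(2.35+o(1))R$.

Choose $R$ so that the slope is $1/6$. Then $x=1$ is a best response, the payment is $32/141+o(1)$, and
$$\mathrm{OPT}\ge\frac{359}{282}-o(1). \tag{8}$$

**Contracts with $t$ tiers.** Let $\delta=t/(k|A|)$, so $\delta\le0.004+o(1)$. We claim that
$$\mathrm{OPT}_t\le\frac{19}{15}+0.3\,\delta+o(1). \tag{9}$$
Take a feasible $t$ tier pair with net return above $19/15$. For large $K$ this exceeds $V(\frac12)$. By Lemma 1, we may assume that $x=1$, and then that the contract is direct. Write $T=T(1;r)$. Every $R_j$ is at most $T\le1$.

Let $w_a$ be the total weight of schedule $a$ on family $a$. Let $X$, $W$ and $Y$ be the averages of $R_a$ over $A$, of $w_a$ over $A$, and of $R_b$ over $B$. Clearly $W\le X$.

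The truthful payment is affine in effort, with intercept $I=(X+Y)/2+o(1)$. Its slope $T-I$ is at least $1/6$, since otherwise the agent would work less. Also $Km_{aa}\le R_a+4w_a+o(1)$ and $Km_{bb}\le2R_b+o(1)$. Therefore
$$\tfrac16\le T-I\le2W+\tfrac12Y+o(1). \tag{10}$$

Take $E$ from Lemma 4. There are $O(K^2)$ returns, so each schedule has total weight $o(1)$ outside $E$. Call $a\in A$ *thin* if family $a$ has at most $k$ members in $E$. At most a fraction $\delta$ of $A$ is not thin. Let $A'$ consist of the $n$ thin grades with the largest $w_a$, and let $\rho=\min_{a\in A'}w_a$. Then $W\le\rho+\delta+o(1)$.

Apply (C2) to $A'$, selecting the members that lie in $E$. For all but $n$ grades $b\in B$, some $a\in A'$ has $Km_{ab}\ge2\rho-o(1)$. Truthfulness at $x=1$ requires $m_{bb}\ge m_{ab}$, so $R_b\ge\rho-o(1)$. Hence $W\le Y+\delta+o(1)$.

Substitute $2W\le\frac54X+\frac34(Y+\delta)+o(1)$ into (10). This gives $\frac16\le\frac52I+\frac34\delta+o(1)$, and so
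$$T\ge\tfrac16+I\ge\tfrac7{30}-0.3\,\delta-o(1).$$
Since $V(1)=\frac32+o(1)$, this proves (9).

Combining (8) and (9),
$$\frac{\mathrm{OPT}}{\mathrm{OPT}_t}\ge\frac{359/282}{19/15+0.0012}-o(1),$$
which exceeds $1.004$ for all sufficiently large $K$. ∎
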